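# Stabilizability of Remote and Cluster Synchronization in Kuramoto–Sakaguchi Networks via Periodic Detuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detuning the central oscillator of a star is known to stabilize remote synchronization of the peripheral ones. We ask which synchronization patterns of a given network can be stabilized by detuning alone. We consider Kuramoto–Sakaguchi oscillators on a connected undirected graph with nonnegative weights, an equitable partition into clusters, and a phase shift in $(0,\pi/2)$. We prove that an open-loop, time-varying detuning can make the whole synchronization manifold locally exponentially stable if and only if an explicit semidefinite feasibility problem has no solution. This problem does not involve the phase shift. When stabilization is possible, it is achieved by a large nonresonant detuning with one scalar periodic modulation of arbitrarily small relative depth. If no cluster contains an edge, one signal serves all phase shifts in any given compact subinterval of $(0,\pi/2)$. As a consequence, a single connected cluster, such as a node fixed by a symmetry, makes the entire pattern stabilizable.

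## I. Introduction

Remote synchronization is the synchronization of oscillators that are linked only through others that do not share their motion [2]. The symmetries of a network, and more generally its equitable partitions, supply many candidate patterns [3]. Whether a pattern is stable depends also on the natural frequencies, which are often easier to change than the wiring.

Qin, Kawano, Anderson, and Cao [1] studied this dependence for a star of three Kuramoto–Sakaguchi oscillators. They found that a phase shift above $\pi/3$ destabilizes remote synchronization, and that a large detuning of the central node restores it. Their analysis averages over a fast scalar variable. Stars with a detuned center are also treated in [4], [5], and phase-locked remote synchronization in other networks in [6], [7].

For general graphs without a phase shift, large frequency differences stabilize a pattern when *every* cluster induces a connected subgraph [8], [9]. Vibrational control of the edge weights has been developed under the same assumption [10]. These conditions are only sufficient, and the assumption excludes remote synchronization. To our knowledge, it has not been asked exactly which patterns of a fixed network detuning can stabilize.

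In this paper, we answer this question for open-loop detunings that may vary in time, on connected undirected networks with a phase shift in $(0,\pi/2)$. There is only one obstruction. In some networks, a positive combination of transverse volume contraction rates equals the contraction rate along the synchronization manifold. That manifold is a torus, so its total volume cannot shrink. A two-oscillator form of this balance appears in [11], where the transverse exponents of two unlocked oscillators are found to be opposite. Our main contribution is the converse: whenever the obstruction is absent, one scalar periodic signal stabilizes the pattern, with no change to any edge.

The proof draws on several existing ideas. Using a fast scalar variable as the time axis comes from [1], and describing transverse dynamics through commuting matrices from [12]. We also use the Lie saturation technique [13], polynomial approximation as in ensemble control [14], [15], and repeated projections as in quantum Zeno control [16].

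Section II formulates the problem. Section III states and proves the criterion. Section IV applies it to several classes of networks and compares periodic with constant detuning. Section V concludes, and some proofs are deferred to the Appendix.

*Notations:* $\mathbb T^m$ is the $m$-torus, $\mathbf 1$ the all-ones vector, $\mathbf e_j$ a standard basis vector, and $\mathrm i$ the imaginary unit. A bar denotes complex conjugation. For matrices, $[F,G]=FG-GF$ and $\langle F,G\rangle=\operatorname{tr}(F^\top G)$, and $\|F\|$ is the spectral norm.

## II. Problem Formulation

Let $A=[a_{ij}]\in\mathbb R^{n\times n}$ be the symmetric, nonnegative adjacency matrix of a connected graph without self-loops. A *pattern* is an equitable partition of the nodes into $m\ge2$ clusters $\mathcal P_1,\dots,\mathcal P_m$. That is, $b_{k\ell}=\sum_{j\in\mathcal P_\ell}a_{ij}$ is the same for all $i\in\mathcal P_k$, for every $k$ and $\ell$. The orbits of a group of automorphisms have this property. A pattern is *remote* if no cluster contains an edge.

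The oscillators obey

$$\dot\theta_i=\omega+u_k(t)+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i-\alpha),\qquad i\in\mathcal P_k, \tag{1}$$

where $\alpha\in(0,\pi/2)$. The *detunings* $u_k$ are locally integrable functions of time that do not depend on the state. The manifold

$$\mathcal M=\{\theta\in\mathbb T^n:\theta_i=\theta_j\text{ whenever }i,j\text{ share a cluster}\}$$

is invariant under (1). As in [1], we require stability uniformly along the whole of $\mathcal M$.

**Definition 1.** The manifold $\mathcal M$ is *exponentially stable* if there are $C,\lambda,\delta>0$ such that $\operatorname{dist}(\theta(0),\mathcal M)<\delta$ implies

$$\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\lambda t}\operatorname{dist}(\theta(0),\mathcal M),\qquad t\ge0.$$

The pattern is *stabilizable* if this holds for some detuning.

**Example 1.** Take a ring with nodes $0,\dots,7$ and add the edges $\{0,2\},\{2,4\},\{4,6\},\{6,0\}$. All weights equal one. The clusters

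$$\mathcal P_1=\{0,4\},\qquad \mathcal P_2=\{2,6\},\qquad \mathcal P_3=\{1,3,5,7\}$$

form a remote pattern. There is no central node and no connected cluster, so the results of [1], [8]–[10] do not apply. We will see that large constant nonresonant detunings fail here, and that a slight modulation makes them succeed. △

## III. Stabilizability by Detuning

We first separate the motion along $\mathcal M$ from the motion across it and state the criterion. We then reduce its proof to a control problem for an averaged system.

### A. Transverse Dynamics

Let $D_k$ be the coordinate projection onto $\mathcal P_k$. A matrix is *block diagonal* if it commutes with every $D_k$. Define

$$A_{k\ell}=D_kAD_\ell,\qquad L=\sum_k(b_{kk}D_k-A_{kk}),\qquad \mathcal E=\{(k,\ell):k<\ell,\ b_{k\ell}>0\}.$$

Thus $L\succeq0$ is the Laplacian of the edges inside the clusters. The normal space of $\mathcal M$ is

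$$W=\{\xi\in\mathbb R^n:\mathbf 1^\top D_k\xi=0\text{ for all }k\}.$$

It is invariant under all $D_k$ and $A_{k\ell}$, because $\mathbf 1^\top A_{k\ell}=b_{\ell k}\mathbf 1^\top D_\ell$.

The cluster phases $\phi\in\mathbb T^m$ and an infinitesimal deviation $\xi\in W$ satisfy

$$\dot\phi_k=\omega+u_k-b_{kk}\sin\alpha+\sum_{\ell\ne k}b_{k\ell}\sin(\phi_\ell-\phi_k-\alpha), \tag{2}$$

$$\dot\xi=J(\phi)\xi,\qquad J=-\cos\alpha\,L+\sum_{k\ne\ell}\cos(\phi_\ell-\phi_k-\alpha)(A_{k\ell}-b_{k\ell}D_k). \tag{3}$$

### B. A Necessary and Sufficient Condition

**Definition 2.** An *obstruction* is a symmetric block diagonal matrix $Z\in\mathbb R^{n\times n}$ such that

$$Z\succeq0,\quad Z\mathbf 1=0,\quad LZ=0,\quad AZ=ZA,\quad \operatorname{tr}(D_kZ)=1\ \text{ for all }k. \tag{4}$$

This is a semidefinite feasibility problem. An obstruction has its range in $W$ and commutes with every $A_{k\ell}$.

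For $\nu\in\mathbb Z^m$, put $\nu_{k\ell}=\nu_\ell-\nu_k$. We call $\nu$ *nonresonant* if the numbers $|\nu_{k\ell}|$, $(k,\ell)\in\mathcal E$, are nonzero and distinct. One example is $\nu_k=2^k$.

**Theorem 1.** *For every $\alpha\in(0,\pi/2)$, a pattern is stabilizable if and only if it has no obstruction. More precisely:*

1. *If there is an obstruction, no detuning makes $\mathcal M$ exponentially stable.*
2. *Suppose there is none. Fix a nonresonant $\nu$ and $\eta>0$. Then there are arbitrarily small $\varepsilon>0$, and for each a smooth periodic scalar function $\sigma$ with $|\sigma(t)-1|\le\eta$, such that $\mathcal M$ is exponentially stable under*
$$u_k(t)=\frac{\nu_k}{\varepsilon}\,\sigma(t)+b_{kk}\sin\alpha. \tag{5}$$
3. *If in addition the pattern is remote, then $\varepsilon$, $\sigma$, and the constants in Definition 1 can be chosen common to all $\alpha$ in any given compact interval of $(0,\pi/2)$.* △

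For $\eta<1$ and small $\varepsilon$, the frequencies of adjacent clusters under (5) differ by order $1/\varepsilon$ at all times. Synchrony is therefore relayed without any locking between adjacent clusters. In statement 3, $b_{kk}=0$, so the input does not depend on $\alpha$.

*Continuation of Example 1:* Suppose $Z$ satisfies (4). Its first two blocks are $2\times2$, annihilate $\mathbf 1$, and have trace one. Hence $Z$ fixes $x=\mathbf e_0-\mathbf e_4$ and $y=\mathbf e_2-\mathbf e_6$. It then also fixes

$$A_{31}x=\mathbf e_1-\mathbf e_3-\mathbf e_5+\mathbf e_7,\qquad A_{32}y=\mathbf e_1+\mathbf e_3-\mathbf e_5-\mathbf e_7.$$

These vectors are independent, so $\operatorname{tr}(D_3Z)\ge2$, a contradiction. The pattern is therefore stabilizable.

Now add edges until every odd node is adjacent to every even node. Then $A$ vanishes on $W$, and $\sum_kx_kx_k^\top$ is an obstruction for any unit vectors $x_k\in D_kW$. The same clusters can no longer be stabilized. △

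### C. The Averaged Control System

Throughout the proof of statements 2 and 3, $\alpha$ ranges over a compact interval $\mathcal I\subset(0,\pi/2)$. We take $\mathcal I$ to be a single point unless the pattern is remote.

A *field* $X=(v,M)$ stands for the system $\dot\phi=v(\phi)$, $\dot\xi=M(\phi)\xi$. Here $v$ and $M$ are trigonometric polynomials in $\phi$ with coefficients continuous in $\alpha$. We write $e^{tX}$ for its flow. The Lie bracket is

$$[(v,M),(v',M')]=(\partial_vv'-\partial_{v'}v,\ \ \partial_vM'-\partial_{v'}M+[M',M]), \tag{6}$$

where $\partial_v$ is the derivative in $\phi$ along $v$. We extend it bilinearly to complex fields.

For a given $(k,\ell)\in\mathcal E$, abbreviate

$$\psi=\phi_\ell-\phi_k,\quad b=b_{k\ell},\quad b'=b_{\ell k},\quad p=be^{-\mathrm i\alpha},\quad q=b'e^{\mathrm i\alpha},\quad \Delta=pD_k+qD_\ell,$$

and define

$$E_{k\ell}=e^{\mathrm i\psi}\big(-\mathrm i(p\,\mathbf e_k-q\,\mathbf e_\ell),\ \ e^{-\mathrm i\alpha}A_{k\ell}+e^{\mathrm i\alpha}A_{\ell k}-\Delta\big). \tag{7}$$

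The real part of $E_{k\ell}$ is the contribution of the edges between $\mathcal P_k$ and $\mathcal P_\ell$ to (2)–(3). Put $X_0=(0,-\cos\alpha\,L)$.

Given complex controls $c_{k\ell}(\tau)$ with $|c_{k\ell}|\le\eta_0$, we generate $\sigma$ from a fast scalar variable $z$, with $z(0)=0$:

$$\sigma=\varepsilon\dot z=\frac1{\rho(z,\varepsilon z)},\qquad \rho(z,\tau)=1+2\sum_{\mathcal E}\operatorname{Re}\big(c_{k\ell}(\tau)e^{-\mathrm i\nu_{k\ell}z}\big). \tag{8}$$

Fix $\eta_0>0$ so small that $\rho>0$ and $|1/\rho-1|\le\eta$ for all such controls. Apply (5), replace $\phi_k$ by $\phi_k-\omega t-\nu_kz$, and use $z$ as time. Then (2)–(3) becomes the system with field

$$\varepsilon\rho(z,\varepsilon z)\Big(X_0+\sum_{\mathcal E}\operatorname{Re}\big(e^{\mathrm i\nu_{k\ell}z}E_{k\ell}\big)\Big). \tag{9}$$

By nonresonance, averaging over $z$ gives, in the time $\tau=\varepsilon z$, the field

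$$X_0+\sum_{\mathcal E}\operatorname{Re}\big(c_{k\ell}(\tau)E_{k\ell}\big),\qquad |c_{k\ell}|\le\eta_0. \tag{10}$$

Thus the single signal $\sigma$ controls every pair of adjacent clusters separately.

A solution map of (10) has the form $(\phi,\xi)\mapsto(f(\phi),\Psi(\phi)\xi)$, and we denote it by $(f,\Psi)$. Consider all such maps produced by piecewise constant controls in finite time. Let $\mathcal R$ be their closure under uniform convergence on $\mathcal I\times\mathbb T^m$.

The set $\mathcal R$ is closed under composition. It is also invariant under conjugation by translations of $\phi$, since a translation only changes the arguments of the $c_{k\ell}$.

**Proposition 1.** *If $\mathcal R$ contains a map with $\sup_{\alpha,\phi}\|\Psi\|<1$, then the conclusion of statement 2 of Theorem 1 holds, with $\varepsilon$, $\sigma$, and the stability constants common to all $\alpha\in\mathcal I$.*

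The proof is in Appendix A.

### D. Preparatory Results for Proving Theorem 1

Call a subspace $U\subset W\cap\ker L$ *admissible* if it is invariant under all $D_k$ and $(\mathrm{id},\Pi)\in\mathcal R$, where $\Pi$ is the orthogonal projection onto $U$. Applying zero control for a long time shows that $W\cap\ker L$ is admissible.

Fix an admissible $U\neq\{0\}$. The maps $(f,\Pi\Psi\Pi)$ with $(f,\Psi)\in\mathcal R$ form a closed subsemigroup $\mathcal R_U\subset\mathcal R$. We regard them as maps of $\mathbb T^m\times U$. Let $\mathfrak L$ be the set of real fields $X$ on $\mathbb T^m\times U$ with $e^{tX}\in\mathcal R_U$ for all $t\in\mathbb R$.

Write $B_{k\ell}=\Pi A_{k\ell}\Pi$. Let $E^U_{k\ell}$ be the field (7) on $\mathbb T^m\times U$, with $B_{k\ell},B_{\ell k}$ in place of $A_{k\ell},A_{\ell k}$.

**Proposition 2.** *If $g_s\in\mathcal R_U$ and $g_s=\mathrm{id}+sX+o(s)$ uniformly as $s\downarrow0$, for a field $X$, then $e^{tX}\in\mathcal R_U$ for all $t\ge0$. Moreover, $\mathfrak L$ is a Lie algebra. It contains $\operatorname{Re}E^U_{k\ell}$, $\operatorname{Im}E^U_{k\ell}$, and every field that is a uniform limit of its elements.*

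*Proof.* The field $X$ is Lipschitz in $\phi$, uniformly in $\alpha$, and linear in $\xi$. The discrete Grönwall inequality therefore gives $(g_{t/N})^N\to e^{tX}$ uniformly, as for Euler's method. This proves the first claim.

Applying it to $e^{sX}e^{sY}$ and to $e^{-\sqrt sY}e^{-\sqrt sX}e^{\sqrt sY}e^{\sqrt sX}$ shows that $\mathfrak L$ is closed under sums and brackets. Next, run (10) for time $s$ with one constant control $c_{k\ell}=c$, and project with $\Pi$. Since $L\Pi=0$, the result is $\mathrm{id}+s\operatorname{Re}(cE^U_{k\ell})+O(s^2)$. The choices $c=\pm\eta_0$ and $c=\pm\mathrm i\eta_0$ give the stated generators. The claim on limits follows from Grönwall's inequality. ∎

The phase shift acts through the symmetric block diagonal matrices

$$K_{k\ell}=[B_{k\ell},B_{\ell k}]-b_{k\ell}b_{\ell k}(D_k-D_\ell)\quad\text{on }U. \tag{11}$$

Fix $(k,\ell)$ and write $B=B_{k\ell}$, $K=K_{k\ell}$, and

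$$E=E^U_{k\ell}=e^{\mathrm i\psi}(v,Q-\Delta),\qquad Q=e^{-\mathrm i\alpha}B+e^{\mathrm i\alpha}B^\top.$$

The map $[K,\cdot\,]$ is self-adjoint, so $Q=\sum_\mu Q^\mu$ with $\mu$ real and $[K,Q^\mu]=\mu Q^\mu$. Accordingly $E=\sum_\mu E^\mu$, where

$$E^0=e^{\mathrm i\psi}(v,Q^0-\Delta),\qquad E^\mu=e^{\mathrm i\psi}(0,Q^\mu)\quad(\mu\ne0).$$

**Proposition 3.** *There is $w\in\mathbb R^m$, depending on $\alpha$ but not on $\phi$, such that*

$$\tfrac1{2\mathrm i}[E,\bar E]=(w,\ \sin2\alpha\,K). \tag{12}$$

*Furthermore, $\operatorname{Re}(\chi E^\mu)\in\mathfrak L$ for every $\mu$ and every continuous $\chi:\mathcal I\to\mathbb C$.*

The proof is in Appendix B. We use it first to deal with the edges inside the clusters. Whenever the coupling moves a deviation out of $U$, this leakage can be turned into damping, and $U$ can be made smaller.

**Proposition 4.** *There is an admissible subspace, possibly $\{0\}$, that is invariant under every $A_{k\ell}$.*

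*Proof.* For a remote pattern, take $W$. Otherwise $\mathcal I$ is a point. Choose an admissible $U$ of least dimension; we may assume $U\ne\{0\}$. It is invariant under $A_{kk}$ because $U\subset\ker L$. For $(k,\ell)\in\mathcal E$, define on $U$ the block diagonal matrix

$$R=\Pi A_{k\ell}(I-\Pi)A_{\ell k}\Pi+\Pi A_{\ell k}(I-\Pi)A_{k\ell}\Pi.$$

Both terms are positive semidefinite. It suffices to prove $R=0$, since then $(I-\Pi)A_{\ell k}\Pi=(I-\Pi)A_{k\ell}\Pi=0$.

*Step 1: isolating the leakage.* Let $X=\eta_0\operatorname{Re}E_{k\ell}$, with matrix part $M$, and let $X^U=\eta_0\operatorname{Re}E$. The projection of $e^{s(X_0+X)}$ and the flow $e^{sX^U}$ have the same $\phi$-component. Expand their matrix components to second order, using $L\Pi=\Pi L=0$. They differ by

$$\tfrac{s^2}2\,\Pi M(I-\Pi)M\Pi+O(s^3)=\tfrac{s^2\eta_0^2}2\,h(\psi)R+O(s^3),$$

where $h(\psi)=\cos(\psi-\alpha)\cos(\psi+\alpha)$. Compose the first map with $e^{-sX^U}$ and apply Proposition 2 with step $s^2$. This gives

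$$(\mathrm{id},e^{th(\psi)R})\in\mathcal R_U,\qquad t\ge0. \tag{13}$$

The mean of $h$ may be positive, but $h(\pi/2)=-\sin^2\alpha<0$.

*Step 2: a flow that preserves $R$.* The matrices $bb'D_k-A_{k\ell}A_{\ell k}$ and $bb'D_\ell-A_{\ell k}A_{k\ell}$ are graph Laplacians, hence positive semidefinite. Therefore

$$0\preceq R\preceq-K\ \text{ on }D_kU,\qquad 0\preceq R\preceq K\ \text{ on }D_\ell U,$$

and $R=K=0$ on the other blocks. If $\Lambda$ is the orthogonal projection onto $\ker K$, it follows that $R\Lambda=\Lambda R=0$.

Each eigenspace of $K$ with a nonzero eigenvalue lies in $D_kU$ or in $D_\ell U$, and $Q$ maps each of these two spaces into the other. Hence $Q^0=\Lambda Q\Lambda$. Consequently $R$ commutes with $Q^0-\Delta$.

*Step 3: concentrating the phase.* Since $\operatorname{Re}(p+q)>0$, Proposition 3 shows that

$$Y=\operatorname{Re}\frac{E^0}{\mathrm i(p+q)}\in\mathfrak L.$$

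Along $Y$ we have $\dot\psi=\cos\psi$. Let $\psi_\tau$ be the flow of this scalar equation. By Step 2, conjugating (13) by $e^{\tau Y}$ replaces $h$ by $h\circ\psi_\tau$ and leaves $R$ unchanged.

All initial phases but one converge to $\pi/2$. By dominated convergence, $h\circ\psi_\tau$ has a negative mean $-\kappa$ for some large $\tau$. Take the conjugated map with $t/N$ in place of $t$, and compose its $N$ equally spaced translates in $\psi$. As $N\to\infty$, we obtain $(\mathrm{id},e^{-t\kappa R})\in\mathcal R_U$.

Letting $t\to\infty$ shows that $U\cap\ker R$ is admissible. By minimality, $R=0$. ∎

The matrices $K_{k\ell}$ only describe interaction through a common neighbor. The next result carries their effect further through the network. For a symmetric block diagonal $S$ on $U$, and with $B=B_{k\ell}$, put

$$F_1=[S,B],\quad F_2=[S,F_1],\quad G_1=[S,B^\top],\quad G_2=[S,G_1],$$

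$$\Gamma_{k\ell}(S)=[F_1,G_2]+[G_1,F_2].$$

Since $G_1=-F_1^\top$ and $G_2=F_2^\top$, the two commutators are transposes of each other. Thus $\Gamma_{k\ell}(S)$ is symmetric and block diagonal. Cyclicity of the trace gives

$$\langle S,\Gamma_{k\ell}(S)\rangle=2\langle F_2,F_2\rangle,\qquad \langle F_1,F_1\rangle=\langle B,F_2\rangle. \tag{14}$$

Let $\mathfrak g\subset\mathfrak L$ be the real Lie algebra generated by the real and imaginary parts of all $E^U_{k\ell}$. Let $\mathfrak g_\alpha$ consist of its elements evaluated at $\alpha$. Call a symmetric block diagonal $S$ *attainable at $\alpha$* if $(w,S)\in\mathfrak g_\alpha$ for some constant vector $w$. These matrices form a linear space, which contains every $K_{k\ell}$ by (12).

**Proposition 5.** *If $S$ is attainable at $\alpha$, so is $\Gamma_{k\ell}(S)$ for every $(k,\ell)\in\mathcal E$.*

The proof is in Appendix C.

### E. Proof of Theorem 1

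*Statement 1.* Let $Z$ be an obstruction, and let $(f_t,\Psi_t)$ be the solution map of (2)–(3) from time $0$ to time $t$. By (3) and (4),

$$\operatorname{tr}(ZJ(\phi))=-\sum_{k\ne\ell}b_{k\ell}\cos(\phi_\ell-\phi_k-\alpha).$$

The right-hand side is the divergence of (2).

Let $\zeta_j$ be the positive eigenvalues of $Z$, with eigenspaces $U_j\subset W$. These spaces are invariant under $J$, because $Z$ commutes with $J$. Liouville's formula yields

$$\sum_j\zeta_j\log\det\big(\Psi_t(\phi)|_{U_j}\big)=\log\det\frac{\partial f_t}{\partial\phi}(\phi).$$

Since $f_t$ is a diffeomorphism of $\mathbb T^m$, its Jacobian determinant has mean one. For each $t$, the right-hand side is therefore nonnegative at some $\phi$, and at this point $\|\Psi_t(\phi)\|\ge1$. On the other hand, linearizing the estimate in Definition 1 would give $\|\Psi_t(\phi)\|\le Ce^{-\lambda t}$ for all $\phi$. Hence $\mathcal M$ is not exponentially stable.

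*Statements 2 and 3.* Take $U$ from Proposition 4. If $U=\{0\}$, Proposition 1 applies at once. Otherwise, $B_{k\ell}$ is the restriction of $A_{k\ell}$ to $U$. We construct a negative definite attainable matrix.

Let $\mathcal C$ be the space of symmetric block diagonal matrices on $U$ that commute with all $B_{k\ell}$. Let

$$\mathcal Z=\{Z\in\mathcal C:Z\succeq0,\ \operatorname{tr}Z=1\},$$

a nonempty compact convex set. For $Z\in\mathcal C$, (11) gives

$$\langle Z,K_{k\ell}\rangle=b_{k\ell}b_{\ell k}\big(\operatorname{tr}(D_\ell Z)-\operatorname{tr}(D_kZ)\big).$$

Suppose all these numbers vanished for some $Z\in\mathcal Z$. As the graph is connected, all block traces of $Z$ would equal $1/m$. Then $mZ$, extended by zero on $U^\perp$, would be an obstruction.

So the image of $\mathcal Z$ under $Z\mapsto(\langle Z,K_{k\ell}\rangle)_{\mathcal E}$ does not contain the origin. By strict separation, some linear combination $S_0$ of the $K_{k\ell}$ satisfies

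$$\langle Z,S_0\rangle<0\qquad\text{for all }Z\in\mathcal Z. \tag{15}$$

Let $\mathcal S$ be the smallest linear space that contains all $K_{k\ell}$ and is mapped into itself by all $\Gamma_{k\ell}$. By Proposition 5, its elements are attainable at every $\alpha\in\mathcal I$. They are polynomials in the matrices $B_{k\ell}$, $B_{\ell k}$, and $D_k$, so they commute with every $Z\in\mathcal C$. For $S\in\mathcal S$, the same then holds for $F_j$ and $G_j$. As $\Gamma_{k\ell}(S)$ is a sum of commutators of these matrices, it is orthogonal to $\mathcal C$.

Let $S$ be the element of least Frobenius norm in the affine space $S_0+(\mathcal S\cap\mathcal C^\perp)$. It is orthogonal to $\mathcal S\cap\mathcal C^\perp$, and in particular to every $\Gamma_{k\ell}(S)$. By (14), $F_2=0$ and then $F_1=0$, for every pair in $\mathcal E$. Thus $S\in\mathcal C$.

Let $\lambda$ be an eigenvalue of $S$, and let $Z$ be its spectral projection divided by its rank. Then $Z\in\mathcal Z$, and (15) gives

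$$\lambda=\langle Z,S\rangle=\langle Z,S_0\rangle<0.$$

Hence $S\preceq-2\kappa I$ on $U$ for some $\kappa>0$.

For each $\alpha_0\in\mathcal I$, some field in $\mathfrak g$ has matrix part $S$ at $\alpha_0$. For $\alpha$ near $\alpha_0$, its matrix part $M$ satisfies

$$\xi^\top M(\phi)\xi\le-\kappa\|\xi\|^2\qquad\text{for all }\phi\in\mathbb T^m,\ \xi\in U. \tag{16}$$

Cover $\mathcal I$ by finitely many such neighborhoods, with fields $X_j$ and a subordinate partition of unity $\chi_j$. Each $\chi_jX_j$ lies in $\mathfrak L$, by Proposition 3 and the identity $\chi[X,Y]=[\chi X,Y]$.

The field $X=\sum_j\chi_jX_j\in\mathfrak L$ satisfies (16) on all of $\mathcal I$. Thus $e^X\in\mathcal R_U\subset\mathcal R$ has $\|\Psi\|\le e^{-\kappa}<1$. Proposition 1 completes the proof. ∎

## IV. Remote Synchronization in Particular Networks

In this section, we evaluate the criterion for several classes of patterns and then examine what constant detuning can achieve.

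### A. Periodic Detuning

The conditions in [8]–[10] require all clusters to be connected. With a phase shift and a periodic detuning, one connected cluster is enough.

**Corollary 1.** *A pattern is stabilizable if some cluster induces a connected subgraph, for example if it is a single node. In particular, every pattern formed by the orbits of a group of automorphisms of a tree is stabilizable.*

*Proof.* If $\mathcal P_k$ is connected, every vector in $W\cap\ker L$ vanishes on $\mathcal P_k$. An obstruction would then have $\operatorname{tr}(D_kZ)=0$, contradicting (4). The center of a tree is a node or an edge, and every automorphism preserves it. Hence some orbit is connected. ∎

Consider, for instance, a uniformly weighted path with an odd number of nodes. Its mirror pattern is remote and fixes the middle node. One signal therefore stabilizes the synchrony of all mirror pairs, for all $\alpha$ in a given compact subinterval of $(0,\pi/2)$, however long the path is. The network of [1] is the path with three nodes.

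**Corollary 2.** *A pattern formed by the orbits of an automorphism of prime order $d$ is stabilizable if and only if some orbit is a single node or contains an edge.*

*Proof.* An orbit of prime size that contains an edge is connected, so Corollary 1 gives sufficiency. Otherwise $L=0$ and all clusters have size $d$. The orthogonal projection onto $W$, divided by $d-1$, is then an obstruction. ∎

**Corollary 3.** *A remote pattern with two clusters is stabilizable if and only if the network is a star.*

*Proof.* The network is a star exactly when one cluster is a single node, and then Corollary 1 applies. Otherwise, $D_1W$ and $D_2W$ are nonzero. Choose unit singular vectors $x\in D_1W$ and $y\in D_2W$ with $A_{12}y=sx$ and $A_{21}x=sy$, where $s\ge0$. Then $xx^\top+yy^\top$ is an obstruction. ∎

### B. Constant Detuning

For a remote pattern, take $U=W$ in (11) and put $K^\nu=\sum_{\mathcal E}K_{k\ell}/\nu_{k\ell}$.

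**Proposition 6.** *Let the pattern be remote, fix $\alpha\in(0,\pi/2)$ and a nonresonant $\nu$, and set $u_k=\nu_k/\varepsilon$. For all sufficiently small $\varepsilon$, the manifold $\mathcal M$ is exponentially stable if $K^\nu\prec0$, and is not exponentially stable if $K^\nu$ has a positive eigenvalue.*

The proof is in Appendix D. For a star, it gives stability when the center is faster than the peripheral nodes and rules it out when the center is slower, in agreement with [4], [5]. With modulation, Theorem 1 allows either order.

In general, let $\mathcal P_\ell$ be a cluster with the largest $\nu_\ell$. The corresponding block of $K^\nu$ is

$$\sum_{k\neq\ell:\ b_{\ell k}>0}\frac{b_{k\ell}b_{\ell k}D_\ell-A_{\ell k}A_{k\ell}}{\nu_\ell-\nu_k}\succeq0.$$

It is nonzero whenever two nodes of $\mathcal P_\ell$ have a common neighbor. Every cluster in Example 1 contains two such nodes. In that example, all sufficiently large constant multiples of any fixed nonresonant $\nu$ therefore fail, while modulation of arbitrarily small relative depth succeeds.

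## V. Concluding Remarks

For connected undirected Kuramoto–Sakaguchi networks with $\alpha\in(0,\pi/2)$, we have shown that (4) is the only obstruction to stabilizing an equitable pattern by open-loop detuning.

The phase shift cannot be dropped. For the three-node star at $\alpha=0$, the transverse rate is one third of the divergence of (2), so the volume argument of Section III-E excludes every detuning. A phase shift can destabilize the undetuned star [1], but it is also what allows detuning to stabilize the whole manifold.

Our proof establishes that $\sigma$ exists, but gives no bound on its period or on the required size of the detuning. Finding such bounds, and classifying the patterns that constant detunings can stabilize, remain open.

## VI. Appendix

### A. Proof of Proposition 1

Some piecewise constant control on an interval $[0,T]$ gives $\sup\|\Psi\|<1$. By Grönwall's inequality, this persists under small $L^1$ changes of the control. We may thus take the control smooth, bounded by $\eta_0$, and supported in $(0,T)$. Extend it $T$-periodically.

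Let $\varepsilon=T/(2\pi N)$ with $N$ a positive integer. Then $\rho(z,\varepsilon z)$ is $2\pi N$-periodic in $z$. Hence $\sigma$ in (8) is smooth and periodic in $t$, and one period corresponds to $\tau\in[0,T]$.

In the time $\tau$, the fields (9) and (10) differ by a finite sum of terms $e^{\mathrm ij\tau/\varepsilon}Y_j(\tau)$, with $j\ne0$ and $Y_j$ smooth and independent of $\varepsilon$. Integration by parts and Grönwall's inequality show that their solution maps on $[0,T]$ differ by $O(\varepsilon)$, uniformly in $\alpha$ and $\phi$. For large $N$, the transition matrix of (3) over one period thus has norm at most some $\gamma<1$, from every point of $\mathcal M$.

Fix such an $N$, and let $\Theta$ be the period map of (1). Its second derivatives are bounded uniformly in $\alpha\in\mathcal I$. A point $\theta$ near $\mathcal M$ is a point of $\mathcal M$ plus a vector $\xi\in W$ with $\|\xi\|=\operatorname{dist}(\theta,\mathcal M)$. For small $\xi$, Taylor's formula gives

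$$\operatorname{dist}(\Theta(\theta),\mathcal M)\le\gamma\|\xi\|+O(\|\xi\|^2)\le\tfrac{1+\gamma}2\|\xi\|.$$

Within one period, the distance to $\mathcal M$ grows by at most a fixed factor. Iteration gives the estimate of Definition 1. ∎

### B. Proof of Proposition 3

Write $M=Q-\Delta$. From $v_\ell-v_k=\mathrm i(p+q)$ we obtain

$$\partial_ve^{-\mathrm i\psi}=(p+q)e^{-\mathrm i\psi},\qquad \partial_{\bar v}e^{\mathrm i\psi}=(\bar p+\bar q)e^{\mathrm i\psi}. \tag{17}$$

Hence, by (6),

$$[E,\bar E]=\big((p+q)\bar v-(\bar p+\bar q)v,\ \ (p+q)\bar M-(\bar p+\bar q)M+[\bar M,M]\big).$$

The vector part is $2\mathrm iw$ with $w$ real and $w_\ell-w_k=-r(\alpha)$, where

$$r(\alpha)=|p+q|^2=b^2+b'^2+2bb'\cos2\alpha.$$

For the matrix part, use $[\bar M,M]=[\bar Q,Q]+[\Delta,\bar Q]-[\bar\Delta,Q]$, together with

$$[\Delta,B]=(p-q)B,\qquad[\Delta,B^\top]=(q-p)B^\top,\qquad[\bar Q,Q]=2\mathrm i\sin2\alpha\,[B,B^\top].$$

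The coefficient of $B$ is $2pe^{\mathrm i\alpha}-2\bar pe^{-\mathrm i\alpha}=0$. That of $B^\top$ is $2qe^{-\mathrm i\alpha}-2\bar qe^{\mathrm i\alpha}=0$. That of $D_k-D_\ell$ is $p\bar q-\bar pq=-2\mathrm i\,bb'\sin2\alpha$. This proves (12).

The field $H=(w,\sin2\alpha\,K)$ therefore lies in $\mathfrak L$. By (6),

$$[H,E^\mu]=\zeta(\alpha,\mu)E^\mu,\qquad \zeta(\alpha,\mu)=-\mu\sin2\alpha-\mathrm i\,r(\alpha).$$

Bracketing $E$ repeatedly with $H$ shows that

$$\operatorname{Re}\sum_\mu P(\zeta(\alpha,\mu))E^\mu\in\mathfrak L$$

for every complex polynomial $P$.

On $(0,\pi/2)$, $r$ is strictly decreasing and $\sin2\alpha>0$. So $\zeta$ is injective. Its image is a finite union of disjoint graphs over a segment of the imaginary axis, or a finite set if $\mathcal I$ is a point. This compact set has empty interior and connected complement.

On such a set, every continuous function is a uniform limit of complex polynomials. This is Lavrentiev's theorem, a special case of [17, Theorem 20.5]. Approximate the function that equals $\chi(\alpha)$ on the branch $\mu$ and zero on the other branches, and apply Proposition 2. ∎

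### C. Proof of Proposition 5

We work in the complexification of $\mathfrak g_\alpha$, which is closed under conjugation and under taking real parts. Let $(w,S)\in\mathfrak g_\alpha$. For $j=1,2$, put

$$C_j=e^{-\mathrm i\alpha}F_j+e^{\mathrm i\alpha}G_j,\qquad Y_j=e^{\mathrm i\psi}(0,C_j).$$

Since $S$ commutes with $\Delta$, (6) gives

$$[(w,S),E]=\mathrm i(w_\ell-w_k)E-Y_1,\qquad[(w,S),Y_1]=\mathrm i(w_\ell-w_k)Y_1-Y_2.$$

Hence $Y_1$ and $Y_2$ belong to the complexified algebra.

The matrices $B,F_1,F_2$ are supported in the block $(k,\ell)$, so their pairwise products vanish. The same holds for $B^\top,G_1,G_2$. Therefore

$$[\bar Y_2,Y_1]=\big(0,\ e^{-2\mathrm i\alpha}[F_1,G_2]+e^{2\mathrm i\alpha}[G_1,F_2]\big).$$

Its real part is $(0,\cos2\alpha\,\Gamma_{k\ell}(S))$. This proves the claim for $\alpha\ne\pi/4$.

For the remaining value, (6) and (17) give

$$\begin{aligned}[\bar E,Y_j]&=\big(0,\ (\bar p+\bar q)C_j+[\bar\Delta,C_j]+[C_j,\bar Q]\big)\\&=\big(0,\ 2bF_j+2b'G_j+e^{-2\mathrm i\alpha}[F_j,B^\top]+e^{2\mathrm i\alpha}[G_j,B]\big).\end{aligned}$$

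At $\alpha=\pi/4$, the last two terms are purely imaginary. Thus $(0,bF_j+b'G_j)\in\mathfrak g_\alpha$ for $j=1,2$. The claim follows from

$$[bF_1+b'G_1,\ bF_2+b'G_2]=bb'\,\Gamma_{k\ell}(S).\qquad∎$$

### D. Proof of Proposition 6

Here $\rho=1$ and $X_0=0$. So (9) equals $\varepsilon X(z)$, where $X(z)=\sum_{\mathcal E}\operatorname{Re}(e^{\mathrm i\nu_{k\ell}z}E_{k\ell})$ has zero mean. Its solution map over $[0,2\pi]$ is

$$\mathrm{id}+\frac{\varepsilon^2}2\int_0^{2\pi}\!\!\int_0^z[X(s),X(z)]\,ds\,dz+O(\varepsilon^3).$$

By nonresonance, the double integral equals $2\pi\sum_{\mathcal E}[E_{k\ell},\bar E_{k\ell}]/(2\mathrm i\nu_{k\ell})$. By (12), the transverse matrix over one period is

$$\Psi(\phi)=I+\pi\varepsilon^2\sin2\alpha\,K^\nu+O(\varepsilon^3),$$

uniformly in $\phi$. If $K^\nu\prec0$, then $\sup\|\Psi\|<1$ for small $\varepsilon$, and the last paragraph of Appendix A applies.

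Suppose instead that $K^\nu$ has positive eigenvalues. Let $\lambda$ be the least of them, and let $\Lambda$ be the orthogonal projection onto the sum of their eigenspaces. Put $V(\xi)=\|\Lambda\xi\|^2-\|(I-\Lambda)\xi\|^2$. If $V(\xi)\ge0$, then $\|\Lambda\xi\|^2\ge\|\xi\|^2/2$. For small $\varepsilon$, it follows that

$$V(\Psi\xi)-V(\xi)\ge\pi\varepsilon^2\sin2\alpha\,\big(\lambda-O(\varepsilon)\big)\|\xi\|^2\ge0.$$

A solution of (3) with $V(\xi(0))>0$ therefore does not tend to zero, so $\mathcal M$ is not exponentially stable. ∎
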